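# A SHORT PRIMAL PROOF OF RECOVERY FOR DICTIONARY BASED OUTLIER PURSUIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the recovery theorem of Li, Ren, Rambhatla, Xu and Haupt for Dictionary based Outlier Pursuit. The proof constructs no dual certificate. It compares the cost of a minimizer with the cost of the true pair, and uses one inequality that limits how much of the error can lie on the outlier columns. It covers their whole range of the regularization parameter, retains their constants, and removes one hypothesis. Three conventions that their statement leaves unstated are made explicit, and small examples show that the statement is false without any one of them.

**Index Terms**— robust PCA, outlier identification, convex demixing, stable recovery

## 1. INTRODUCTION

Consider data $M\in\mathbb R^{n_1\times n_2}$ generated as

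$$M=L+DC+N. \tag{1}$$

Here $L$ has rank $r\ge1$ and column space $\mathcal U$, and the dictionary $D\in\mathbb R^{n_1\times d}$ is known and nonzero. The nonzero columns of $C$ are indexed by a set $\mathcal I_C$ of size $k\ge1$, and $\|N\|_F\le\varepsilon$. To find $\mathcal U$ and $\mathcal I_C$, Li, Ren, Rambhatla, Xu and Haupt [1] proposed *Dictionary based Outlier Pursuit* (DOP):

$$\min_{L',C'}\ \|L'\|_*+\lambda\|C'\|_{1,2}\quad\text{s.t.}\quad\|M-L'-DC'\|_F\le\varepsilon . \tag{2}$$

Their main result [1, Theorem 3.1] bounds the distance from a minimizer to the *oracle model*. This model consists of the pairs $(L_0,C_0)$ such that $L_0+DC_0=L+DC$, the columns of $L_0$ lie in $\mathcal U$, and the columns of $DC_0$ outside $\mathcal I_C$ vanish.

**Our Approach:** We estimate a single number, the $\ell_{1,2}$ norm of the error in $C$. A competitor can save on the second term of (2) only if most of this error lies on the outlier columns. Incoherence then forces it to pay back the saving in nuclear norm. Adding the two estimates gives exact and stable recovery at once.

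**Background:** The case $D=I$ of (2) is the Outlier Pursuit of Xu, Caramanis and Sanghavi [2], who analyze it through an oracle problem and a dual certificate. The proof sketched in [1] adapts the certificate of Mardani, Mateos and Giannakis [3], and the journal version [4] treats the noiseless problem by the same method. That method defines the certificate by a least-norm problem for a submatrix of a Kronecker product. It then bounds the least singular value of the submatrix, verifies a spectral norm bound and a column norm bound, and converts the certificate into a recovery statement. We know of no other proof of the theorem. The argument below dispenses with the linear system, the singular value bound and both verifications.

Comparing costs directly is an old idea. Donoho and Huo [5] used coherence to limit concentration on a support, and Candès, Romberg and Tao [6] combined the cost comparison with the noise constraint. Agarwal, Negahban and Wainwright [7] gave a primal analysis of low-rank plus column-sparse decomposition. Their estimator has an additional spikiness constraint, and their bound does not vanish with the noise. Tanner and Vary [8] gave a primal analysis of low-rank plus sparse recovery under restricted isometry. Our contribution is Lemma 3.1, together with the observation that it closes such an argument under the hypotheses of [1].

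**Notation.** The $j$-th column of $X$ is $X_j$. We write $\|X\|_{1,2}=\sum_j\|X_j\|_2$ and $\|X\|_{\infty,2}=\max_j\|X_j\|_2$, while $\|X\|_*$ and $\|X\|_2$ are the nuclear and spectral norms. Let $L=U\Sigma V^\top$ be a compact SVD, and put $P_U=UU^\top$ and $P_V=VV^\top$. Let $P_{\mathcal I}$ be the diagonal projection onto the coordinates in $\mathcal I_C$, so that $XP_{\mathcal I}$ keeps the outlier columns of $X$. The row space of $D$ is $\mathcal R(D)$, and $D^\dagger D$ is the orthogonal projection onto it.

## 2. PRELIMINARIES

The definitions in this section come from [1]. We need two subspaces of $\mathbb R^{n_1\times n_2}$:

(s1) $\mathcal L=\{UW_1^\top+W_2V^\top: W_1\in\mathbb R^{n_2\times r},\ W_2\in\mathbb R^{n_1\times r}\}$;

(s2) $\mathcal D=\{DH: H=HP_{\mathcal I}\}$.

The orthogonal projection onto $\mathcal L$ is $\mathcal P_{\mathcal L}$, and its complement is $\mathcal P_{\mathcal L^\perp}(X)=(I-P_U)X(I-P_V)$.

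**Definition 2.1** (Subspace Incoherence Property). *This property holds with parameter $\mu$ if*

$$\|\mathcal P_{\mathcal L}(X)\|_F\le\mu\|X\|_F\quad\text{for all }X\in\mathcal D. \tag{3}$$

**Definition 2.2** (Restricted Frame Property). *This property holds on $\mathcal R_C\subseteq\mathbb R^d$, with bounds $0<\alpha_\ell\le\alpha_u$, if*

$$\alpha_\ell\|x\|_2^2\le\|Dx\|_2^2\le\alpha_u\|x\|_2^2\quad\text{for all }x\in\mathcal R_C. \tag{4}$$

The remaining constants are

$$\beta_V=\|P_V\|_{\infty,2},\qquad \beta_{U,V}=\|D^\top UV^\top\|_{\infty,2},\qquad \beta_U=\max_{Du\ne0}\frac{\|(I-P_U)Du\|_2^2}{\|Du\|_2^2},$$

$$b_1=\sqrt{\alpha_\ell}\,(1-\mu),\qquad b_2=\frac{\beta_U\,\alpha_u\,\beta_V^2}{b_1^2}.$$

## 3. THEORETICAL GUARANTEES

We state the theorem, compare it with the statement in [1], and then prove it.

### 3.1. Recovery for DOP

**Theorem 3.1.** *In model (1), assume (3) with $\mu\in[0,1)$, and (4) on a set $\mathcal R_C\supseteq\mathcal R(D)$. Let $kb_2<\frac12$, and let $\lambda>0$ satisfy*

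$$\frac{\beta_{U,V}+\sqrt{rk\alpha_u}\,\mu b_2}{\frac12-kb_2}\le\lambda\le\frac{\frac{b_1}{2}-\sqrt{r\alpha_u}\,\mu}{\sqrt k}. \tag{5}$$

*Then $(\widetilde L,\widetilde C)=(L,D^\dagger DC)$ is in the oracle model, and every minimizer $(\widehat L,\widehat C)$ of (2) satisfies*

$$\|\widehat L-\widetilde L\|_F\le\Big(2+\frac{9\sqrt{r\alpha_u}}{\lambda}\Big)\varepsilon,\qquad \|\widehat C-\widetilde C\|_{1,2}\le\frac{9\sqrt r}{\lambda}\,\varepsilon. \tag{6}$$

Since $\|\cdot\|_F\le\|\cdot\|_{1,2}$, (6) gives the bounds of [1]:

$$\|\widehat L-\widetilde L\|_F\le\Big(8\sqrt r+\frac{9\sqrt{r\alpha_u}}{\lambda}\Big)\varepsilon,\qquad \|\widehat C-\widetilde C\|_F\le9\sqrt r\Big(1+\frac{\sqrt{\alpha_u}}{\lambda}\Big)\varepsilon. \tag{7}$$

The first follows in all cases, and the second follows under the normalization (c3) below. The hypothesis $k\le1/(4\beta_V^2)$ of [1] is not needed.

Read literally, the statement in [1] omits three conventions. Section 4 shows that it is false if any one is dropped, even when the other two hold.

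**(c1)** *The denominator in (5) is positive.*

**(c2)** *The frame bounds hold on $\mathcal R(D)$*, and not merely on some set containing the columns of $C$. This covers the choice $\mathcal R_C=\mathbb R^d$ made in [1] for thin dictionaries. It also allows $D$ to have a kernel.

**(c3)** *For the second bound in (7), the scale is such that $\lambda+\sqrt{\alpha_u}\ge1$.* This holds, for example, if $D$ has a column of unit norm. The bounds (6) need no normalization.

### 3.2. Proof

The following lemma limits concentration on the outlier columns.

**Lemma 3.1.** *Assume (3) with $\mu<1$, and (4). If the columns of $H\in\mathbb R^{d\times n_2}$ lie in $\mathcal R_C$, then*

$$\|HP_{\mathcal I}\|_F\le\frac1{b_1}\|\mathcal P_{\mathcal L^\perp}(DH)\|_F+\mu\sqrt{b_2}\,\|H\|_{1,2}.$$

*Proof.* Apply (3) to $X=zw^\top$, with $z$ in the range of $D$ and $w$ supported on $\mathcal I_C$. Both $P_UX$ and $XP_V$ are orthogonal projections of $X$ onto subspaces of $\mathcal L$, so

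$$\|P_Uz\|_2\le\mu\|z\|_2\qquad\text{and}\qquad\|P_VP_{\mathcal I}\|_2\le\mu .$$

Put $Y=(I-P_U)DH$. The first inequality, (4) and the definition of $\beta_U$ give $b_1\|H_j\|_2\le\|Y_j\|_2\le\sqrt{\beta_U\alpha_u}\,\|H_j\|_2$ for every $j$. Hence

$$\|YP_V\|_F\le\sum_j\|Y_j\|_2\|P_Ve_j\|_2\le b_1\sqrt{b_2}\,\|H\|_{1,2}.$$

Since $Y=\mathcal P_{\mathcal L^\perp}(DH)+(YP_V)P_V$, we also have

$$b_1\|HP_{\mathcal I}\|_F\le\|YP_{\mathcal I}\|_F\le\|\mathcal P_{\mathcal L^\perp}(DH)\|_F+\mu\|YP_V\|_F .$$

The last two displays prove the lemma. ∎

*Proof of Theorem 3.1.* As $D\widetilde C=DC$, the pair $(L,\widetilde C)$ is feasible and lies in the oracle model. The columns of $\widehat C$ lie in $\mathcal R(D)$, since otherwise projecting them onto $\mathcal R(D)$ would lower the cost without changing $D\widehat C$. Put

$$H=\widehat C-\widetilde C,\qquad h=\|H\|_{1,2},\qquad E=\widehat L-L+DH,\qquad a=\|\mathcal P_{\mathcal L^\perp}(\widehat L)\|_* .$$

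The columns of $H$ lie in $\mathcal R(D)\subseteq\mathcal R_C$. Also $\|E\|_F\le2\varepsilon$, because both pairs are feasible.

*The nuclear norm.* We use the standard subgradient argument, as in [2]. If $U_1\Sigma_1V_1^\top$ is a compact SVD of $\mathcal P_{\mathcal L^\perp}(\widehat L)$, then $UV^\top+U_1V_1^\top$ has spectral norm one. Pairing it with $\widehat L$ gives $\|\widehat L\|_*\ge\langle UV^\top,\widehat L\rangle+a$. Therefore

$$\|\widehat L\|_*-\|L\|_*\ \ge\ a+\langle UV^\top,E-DH\rangle\ \ge\ a-\sqrt r\,\|\mathcal P_{\mathcal L}(E)\|_F-\beta_{U,V}\,h. \tag{8}$$

*The column norm.* Since $\widetilde C$ vanishes outside $\mathcal I_C$, the triangle and Cauchy–Schwarz inequalities give

$$\|\widehat C\|_{1,2}-\|\widetilde C\|_{1,2}\ \ge\ h-2\|HP_{\mathcal I}\|_{1,2}\ \ge\ h-2\sqrt k\,\|HP_{\mathcal I}\|_F .$$

The definition of $E$ gives $\|\mathcal P_{\mathcal L^\perp}(DH)\|_F\le a+\|\mathcal P_{\mathcal L^\perp}(E)\|_F$, and (5) gives $2\lambda\sqrt k\le b_1$. By Lemma 3.1,

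$$\lambda\big(\|\widehat C\|_{1,2}-\|\widetilde C\|_{1,2}\big)\ \ge\ \lambda\big(1-2\mu\sqrt{kb_2}\big)h-a-\|\mathcal P_{\mathcal L^\perp}(E)\|_F. \tag{9}$$

*The sum.* By optimality, the left sides of (8) and (9) sum to at most zero. On the right, $a$ cancels. With $\delta=\lambda(1-2\mu\sqrt{kb_2})-\beta_{U,V}$, Cauchy–Schwarz yields

$$\delta h\ \le\ \sqrt r\,\|\mathcal P_{\mathcal L}(E)\|_F+\|\mathcal P_{\mathcal L^\perp}(E)\|_F\ \le\ 2\sqrt{r+1}\,\varepsilon. \tag{10}$$

The left inequality in (5) gives $\beta_{U,V}\le\lambda(\frac12-kb_2)$. The right one gives $0<\lambda\sqrt k\le\sqrt{\alpha_\ell}\,(1-3\mu)/2$, so $\mu<\frac13$. Thus

$$\delta/\lambda\ \ge\ \tfrac12+kb_2-2\mu\sqrt{kb_2}\ \ge\ \tfrac12-\mu^2\ >\ \tfrac13 .$$

Hence $h\le6\sqrt{r+1}\,\varepsilon/\lambda\le9\sqrt r\,\varepsilon/\lambda$. Finally, $\|\widehat L-L\|_F=\|E-DH\|_F\le2\varepsilon+\sqrt{\alpha_u}\,h$. This proves (6). ∎

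## 4. NUMERICAL EXAMPLES

The examples below show that (c1)–(c3) cannot be dropped from [1, Theorem 3.1]. They play no part in the proof.

In each example, $w=(1,1,1,1,0)^\top$, $L=e_1w^\top\in\mathbb R^{3\times5}$ and $C=ce_5^\top$. Thus $r=k=1$ and $\beta_V=\frac12$, so $k\le1/(4\beta_V^2)$. Each example has $\mu<1$. Every oracle pair therefore satisfies $L_0-L=D(C-C_0)\in\mathcal L\cap\mathcal D=\{0\}$.

### 4.1. The Sign of the Denominator

Let $g=(0.1,\sqrt{0.99},0)^\top$, $D=[g,\sqrt2e_3]$, $c=e_1$ and $\varepsilon=0$. Then $\mu=0.1$, $\alpha_\ell=1$, $\alpha_u=2$ and $b_2=50/81>\frac12$. The lower end of (5) is negative and the upper end exceeds $0.3$, so $\lambda=0.01$ is allowed.

For $t\ge0$, the feasible pair $(L-tgw^\top,\ C+te_1w^\top)$ costs $2\|e_1-tg\|_2+\lambda(1+4t)$. The derivative at $t=0$ is $-0.16$. The only oracle pair, $(L,C)$, is therefore not optimal, and exact recovery fails.

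### 4.2. The Domain of the Frame Bounds

Let $s=0.05$, $g_\pm=(0,\sqrt{1-s^2},\pm s)^\top$, $D=[g_+,g_+,g_-,g_-]$, $c=e_1$ and $\varepsilon=0$. Take $\mathcal R_C$ to be the vectors with at most one nonzero entry, a set that contains the columns of $C$. Then $\alpha_\ell=\alpha_u=1$, $\mu=\beta_{U,V}=0$ and $b_2=\frac14$, so (5) allows $\lambda=\frac12$.

In any oracle pair, the first two entries of the fifth column of $C_0$ sum to one. Its cost is thus at least $2+1/(2\sqrt2)>2.35$. The feasible pair $\big(L+se_3e_5^\top,\ \frac14(1,1,1,1)^\top e_5^\top\big)$ costs $2.3$, so exact recovery fails.

### 4.3. The Scale of the Dictionary

Let $D=0.01\,e_2$, $c=100$, $N=-DC$ and $\varepsilon=1$. Then $\alpha_\ell=\alpha_u=10^{-4}$, $\mu=\beta_{U,V}=0$ and $b_2=\frac14$, so (5) allows $\lambda=0.005$.

Here $M=L$ and $P_UD=0$. If $(L',C')$ is feasible, then so is $(P_UL',0)$, which is cheaper when $C'\ne0$. Hence $\widehat C=0$, and the coefficient error is $100$. The second bound in (7) would be $27$.

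## 5. DISCUSSION

The only part of (5) used to reach (10) is $2\lambda\sqrt k\le b_1$. Under that condition, $2\lambda\mu\sqrt{kb_2}\le\mu\sqrt{\alpha_u}\,\beta_V$. We also have $\beta_{U,V}\le\|P_UD\|_2\,\beta_V\le\mu\sqrt{\alpha_u}\,\beta_V$. So $\delta\ge\lambda/3$, and (6) follows, for every $\lambda>0$ with

$$3\mu\sqrt{\alpha_u}\,\beta_V\ \le\ \lambda\ \le\ \frac{b_1}{2\sqrt k},$$

without assuming (5) or (c1). For any fixed $\mu<1$ and fixed frame bounds, this interval is nonempty once $k\beta_V^2$ is small enough. By contrast, (5) forces $\mu<1/(1+2\sqrt r)$. The separate noiseless theorem of [4] permits some larger values of $\lambda$, which we do not address.

In Section 3.2, convention (c2) served only to place the columns of $H$ in $\mathcal R_C$. For an arbitrary $\mathcal R_C$, the same proof with $\widetilde C=C$ gives (6) for every feasible pair that costs no more than $(L,C)$ and whose coefficient errors have their columns in $\mathcal R_C$. This applies, for instance, when the columns of $C$ are $s$-sparse, (2) is restricted to such matrices, and (4) holds for $2s$-sparse vectors.
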